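# Learning Causal Structure of Time Series using Periodic Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Castillo Mansilla and Ninad (2026) proved that a permutation of a stationary time series induces a Markov, subgraph minimal window graph, provided that the permutation respects the true time order and the maximum lag is known. We remove both requirements and strengthen the conclusion. Our theorem covers all periodic permutations, and therefore series recorded with unknown and arbitrarily large delays. Every periodic permutation induces a least Markov graph, and we bound its maximum lag sharply. Under faithfulness, a short sequence of adjacent swaps leads to the true graph without ever adding an edge, and a finite local condition certifies that a permutation is globally sparsest. This proves Meek's conjecture for infinite stationary graphs that run forward in time. The conjecture is false for general shift-invariant DAGs. We obtain a greedy search that realigns the series as it deletes edges. For stable linear models it is consistent from one trajectory, with no known bound on lags or delays.

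## 1 Introduction

Causal discovery for time series relies on the fact that causes do not come after their effects. In practice this fact is applied to time stamps, which can be misleading. Sensors have different latencies, and reports are filed with different delays. A slowly recorded cause can then appear after its effect, and a method that trusts the stamps excludes the true graph from the outset.

This work concerns permutation-based methods, which assign a minimal directed acyclic graph (DAG) to each ordering of the variables and search for an ordering with a sparse DAG. Castillo Mansilla and Ninad (2026), henceforth CN, developed this approach for time series in the algorithm TS-BOSS. Their main result, Theorem 5, states that an *admissible* permutation, meaning one that respects time order, induces a graph that is window Markov and window subgraph minimal. The window is set by a known maximum lag. Their soundness results further assume faithfulness and i.i.d. windows.

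Admissibility reduces the problem to a finite one, because only a single time slice is permuted. Without it, there are infinitely many orderings, and parents can leave the window. The usual proof that greedy search succeeds is also unavailable: it removes sinks one at a time (Chickering, 2002), and a stationary graph may have none.

Our main result, Theorem 5 below, extends the theorem of CN to every periodic permutation. Suppose there are $m$ series, the true maximum lag is $\tau$, and the permutation misaligns the series by at most $D$ steps.

- The induced graph is the least Markov graph for that permutation. Its lags are at most $\tau+D$, which is sharp.
- Under faithfulness, at most $(D+1)\binom m2$ adjacent swaps lead to the true graph, and no swap adds an adjacency. This bound is optimal up to a factor of two.
- Under faithfulness, a permutation is globally sparsest as soon as none of $m!$ explicit competitors is sparser.

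Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 describes the algorithm, and Section 5 states the guarantees. Section 6 shows by example that the bounds and the forward-time hypothesis cannot be substantially relaxed. Section 7 concludes.

## 2 Related work

For finitely many variables, minimality of permutation-induced graphs is due to Verma and Pearl (1990a), and Raskutti and Uhler (2018) proposed searching for the sparsest such graph. Chickering (1995, 2002) characterized equivalence and inclusion of DAG models by covered edge reversals and deletions, proving the conjecture of Meek (1997). His theorem underlies the guarantees for greedy permutation search of Solus et al. (2021), Lam et al. (2022) and Andrews et al. (2023), as well as the monotone reinsertion paths of Chang and Taskin (2026). We use Chickering's notion of a covered edge but not his inclusion theorem.

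In the temporal setting, Larsen et al. (2025) prove consistency of greedy equivalence search with known tiers. Reale et al. (2026) remove the i.i.d. assumption of CN for Gaussian structural vector autoregressions, and assume faithfulness only conditionally on the past. Their guarantee is for an exhaustive search over admissible orderings, with the time order and the lag order known. Peters et al. (2013) consider shifted series using restricted functional models. We know of no earlier guarantee for permutation search, or version of Meek's conjecture, for stationary graphs whose time order is unknown.

## 3 Time Series Causal Discovery with Unknown Delays

### 3.1 Preliminaries and Problem Setup

Let $V=[m]\times\mathbb Z$. The vertex $v=(i,t)$ represents the value $X_v$ of series $i$ that carries the time stamp $t$. Its shifts are $v+k=(i,t+k)$. We omit braces around singletons, and count each vertex among its own ancestors and descendants.

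An *alignment* is a vector $d\in\mathbb Z^m$. It defines the aligned time $s_d(i,t)=t-d_i$. The *$d$-lag* of an edge $p\to v$ is $s_d(v)-s_d(p)$.

**Definition 1 (Periodic permutation).** A periodic permutation $\pi$ is a shift-invariant total order $\prec$ on $V$ such that $v\prec v+1$ for all $v$ and only finitely many vertices lie between any two. It is *$d$-admissible* if $u\prec v$ implies $s_d(u)\le s_d(v)$. We write $\mathrm{Pre}(v)=\{u:u\prec v\}$, and $\mathrm{Pre}_n(v)$ for the last $n$ elements of this set.

These are the orders given by affine permutations (Björner and Brenti, 2005). Each $d$ has $m!$ admissible permutations, and TS-BOSS searches those with $d=0$.

Every periodic permutation is $d$-admissible for some $d$. Indeed, for any $w$ the intervals $[w+k,w+k+1)$ partition $V$ and are shifts of each other. So $[w,w+1)$ contains exactly one vertex $(i,d_i)$ of each series.

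A *swap* takes consecutive vertices $u,v$ of different series and exchanges $u+k$ with $v+k$ for all $k$. The result is again a periodic permutation.

**Definition 2 (Forward graph).** The *orbit* of an edge is the set of its shifts. A forward graph is a directed graph $H$ on $V$ that consists of finitely many orbits and is *consistent* with some periodic permutation, meaning that $p\to v$ implies $p\prec v$. We write $|H|$ for its number of orbits, and $[H]$ for the class of forward graphs with the same skeleton and v-structures.

Equivalently, $H$ is an ordinary stationary time series DAG (ts-DAG) with finite maximum lag in some aligned time $s_d$.

An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup u$. A *covered reversal* reverses the whole orbit of a covered edge.

**Assumption 1 (Stationary graphoid).** The independence relation $\perp$ on finite disjoint subsets of $V$ is shift-invariant and is a graphoid. That is, it contains the trivial statements and satisfies symmetry, decomposition, weak union, contraction and intersection.

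A forward graph $H$ is *Markov* if $v\perp N\mid \mathrm{Pa}_H(v)$ for every $v$ and every finite $N$ containing no parent or descendant of $v$. It is *subgraph minimal* if, in addition, no proper shift-invariant subgraph is Markov.

**Assumption 2 (Markov property up to delays).** The true graph $G$ is a Markov forward graph. For a vector of delays $\delta\in\mathbb Z^m$, its $\delta$-lags lie in $\{0,\dots,\tau\}$. Neither $\delta$ nor $\tau$ is known.

**Assumption 3 (Prefix faithfulness).** For every periodic permutation and all $x\prec v$: if $x$ and $v$ are d-connected in $G$ given $\mathrm{Pre}(v)\setminus x$, then $x\not\perp v\mid \mathrm{Pre}_n(v)\setminus x$ for all large $n$.

Assumption 3 follows from faithfulness on finite sets, as assumed by CN. An open path needs only finitely many conditioned descendants, so it stays open given $\mathrm{Pre}_n(v)\setminus x$ for large $n$.

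### 3.2 Causal Discovery with Known versus Unknown Time Order

If $\delta$ is known, the target consists of the members of $[G]$ with nonnegative $\delta$-lags. CN represent this set by a partially directed graph, the ts-MPDAG. If $\delta$ is unknown, the target is $[G]$ itself. All its members have the same d-separations, so independence information cannot in general distinguish them. Section 6 gives a common situation in which the two targets coincide.

## 4 Realigned Backward Search

### 4.1 Overview

The second phase of TS-BOSS is a backward equivalence search, TS-BES. It repeatedly deletes an edge orbit from some member of the current equivalence class. Under delays, the member that permits a deletion may contradict the time stamps. We therefore shift the series before each step, so that *all* members of the current class respect the new time order. The shift is computed from the following sets, which play the role of the chain components of Andersson et al. (1997).

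**Definition 3 (Block).** A block of a forward graph is a finite set $C$ of vertices that all have the same parents outside $C$, and of which exactly one, the *root*, has no parent inside $C$.

Lemma 7 shows that the maximal blocks partition $V$, and Appendix B explains how to compute them. Let $r(v)$ be the root of the maximal block containing $v$. For a forward graph $H$ with nonnegative $d$-lags, define $d^*=\mathtt{Align}(H,d)$ by
$$s_{d^*}(v)=s_d(r(v)).$$
This is an alignment because $r(v+1)=r(v)+1$.

### 4.2 Pseudocode

Call an edge $x\to v$ of $H$ *removable* if $x\perp v\mid \mathrm{Pa}_H(v)\setminus x$. The graph $G^\pi$ induced by $\pi$ is defined in Section 5.

> **Algorithm 1 (Realigned backward search).**
>
> **Input:** an independence test and a $0$-admissible permutation $\pi$, for example one found by the first phase of TS-BOSS.
>
> 1. Set $H\leftarrow G^\pi$ and $d\leftarrow0$.
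> 2. Set $d\leftarrow\mathtt{Align}(H,d)$.
> 3. Among the ts-DAGs in time $s_d$ with the skeleton and v-structures of $H$, look for a graph $H'$ with a removable edge.
> 4. If there is one, let $H$ be $H'$ without the orbit of that edge, and go to line 2.
> 5. Otherwise return $d$ and the ts-MPDAG of $H$ in time $s_d$.

Line 3 is one step of TS-BES on the shifted series. The returned $d$ serves to represent the output class and need not equal $\delta$.

## 5 Theoretical Results

For a finite set $F$ not containing $v$, let
$$M(v,F)=\{x\in F: x\not\perp v\mid F\setminus x\}.$$

**Definition 4 (Permutation-induced graph).** For a periodic permutation $\pi$, the graph $G^\pi$ has the edge $x\to v$ if $x\in M(v,\mathrm{Pre}_n(v))$ for all large $n$. Its parent sets are denoted by $\mathrm{Pa}_\pi(v)$.

**Theorem 5 (Minimality for periodic permutations).** Let Assumptions 1 and 2 hold. Let $\pi$ be any periodic permutation, choose $d$ for which it is $d$-admissible, and put
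$$D=\max_i(d_i-\delta_i)-\min_i(d_i-\delta_i).$$

**(a)** $G^\pi$ is a Markov forward graph with $d$-lags at most $\tau+D$. It is contained in every Markov forward graph consistent with $\pi$, and is therefore subgraph minimal. Moreover, $\mathrm{Pa}_\pi(v)=M(v,F)$ for every finite $F$ with $\mathrm{Pa}_\pi(v)\subseteq F\subseteq\mathrm{Pre}(v)$.

If Assumption 3 also holds, then:

**(b)** There is a sequence of $K\le(D+1)\binom m2$ swaps, giving permutations $\pi=\pi^0,\dots,\pi^K$, such that $G^{\pi^K}=G$. Each $G^{\pi^{k+1}}$ arises from $G^{\pi^k}$ by at most one covered reversal, followed by the deletion of zero or more orbits.

**(c)** The following are equivalent:

1. $G^\pi\in[G]$.
2. $|G^\pi|\le|G^{\pi'}|$ for every periodic permutation $\pi'$.
3. $|G^\pi|\le|G^{\pi'}|$ for the $m!$ permutations $\pi'$ that are admissible for $\mathtt{Align}(G^\pi,d)$.
4. Every member of $[G^\pi]$ is subgraph minimal.

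The proofs of all results in this section are in Appendix A.

In the setting of CN we have $d=\delta=0$. Taking $F$ to be the predecessors of $v$ in the window shows that $G^\pi$ restricts to their window graph, and part (a) gives their theorem. In that case the search is finite and Chickering's theory applies. The main new content is parts (b) and (c) for $D>0$.

The idea behind (b) is to call a vertex *late* if one of its true descendants precedes it. Whenever a late vertex immediately follows a vertex that is not late, the two are either non-adjacent in $G^\pi$ or joined by a covered edge. This local statement replaces the induction on sinks. Applied to d-separation itself, it yields a purely graphical result.

**Corollary 6 (Meek's conjecture for forward graphs).** Let $G$ and $H$ be forward graphs such that every d-separation of finite sets in $H$ holds in $G$. Then finitely many covered reversals and orbit deletions transform $H$ into $G$, and every intermediate graph is a forward graph. If $H\in[G]$, covered reversals suffice.

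The next lemma shows that line 3 of Algorithm 1 searches the entire class.

**Lemma 7 (Common alignment).** Let $H$ be a forward graph with nonnegative $d$-lags. Its maximal blocks partition $V$, and each contains at most one vertex of each series. All members of $[H]$ have the same maximal blocks and differ only inside them. For $d^*=\mathtt{Align}(H,d)$, the class $[H]$ consists exactly of the ts-DAGs in time $s_{d^*}$ with the skeleton and v-structures of $H$. In particular, it has at most $m!$ members.

**Theorem 8 (Soundness).** Under Assumptions 1–3 and with correct test results, Algorithm 1 returns $[G]$ from every initial permutation. Let $D=\max_i\delta_i-\min_i\delta_i$. After line 1, the algorithm needs at most $2^mE(E+1)$ distinct tests, where
$$E=|G^\pi|\le m^2(\tau+D)+\tbinom m2 .$$

The number of tests is thus polynomial in the lag and the delays. Exponential dependence on the number of variables already occurs for static data (Franquesa Monés et al., 2026).

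Finally, we consider estimation from a single trajectory of the linear model
$$X_v=\sum_{p\in\mathrm{Pa}_G(v)}a_{pv}X_p+\eta_v .$$
The coefficients are shift-invariant. The noises are independent and identically distributed along each series, with mean zero, positive variance and finite fourth moment. Let $A_k$ be the matrix of coefficients at $\delta$-lag $k$. We assume stability, $\det(I-\sum_kA_kz^k)\ne0$ for $|z|\le1$, and take the stationary solution. Here $\perp$ means vanishing partial covariance, so the noises need not be Gaussian.

Given the time stamps $1,\dots,T$, let $\widehat\Sigma$ be the sample second-moment matrix of the $n=T-L$ sliding windows of $L+1$ consecutive stamps. To test $x\perp v\mid S$, shift the statement so that its largest stamp is the last in the window. Accept it if it fits in the window and its sample partial correlation satisfies
$$-n\log(1-\hat\rho^2)\le\lambda .$$
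For $\lambda=\log n$ this is the usual Gaussian BIC comparison. In line 1, estimate the parents of each $v$ in the last slice by the sample version of $M(v,F)$, where $F$ is the set of its predecessors in the window.

**Theorem 9 (Consistency from one trajectory).** In this model, suppose that Assumption 3 holds and that, as $T\to\infty$,
$$L\to\infty,\qquad L^2/\lambda\to0,\qquad \lambda/T\to0 .$$
Then Algorithm 1 returns $[G]$ with probability tending to one. The initial permutation may depend on the data.

For example, one may take $\lambda=\sqrt T$ and $L=\lfloor T^{1/5}\rfloor$. Neither choice involves $\tau$ or $\delta$.

## 6 Examples

In this section $\perp$ is d-separation in $G$, and subscripts denote true time.

### 6.1 Admissible Permutations Can Be Arbitrarily Far from Sparsest

Let $G$ consist of $Z_{t-1}\to Z_t\to Y_t$, and let $Z$ be recorded $D\ge1$ steps late. The recorded slices are $\{Z_{t-D},Y_t\}$. Listing $Z$ first in each slice gives
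$$\mathrm{Pa}_\pi(Z_{t-D})=\{Z_{t-D-1},Y_{t-D},\dots,Y_{t-1}\},\qquad 
\mathrm{Pa}_\pi(Y_t)=\{Z_{t-D},Y_{t-D+1},\dots,Y_{t-1}\}.$$
This graph has $2D+1$ orbits, and $D$ of them point from the effect $Y$ to the cause $Z$. The other $0$-admissible permutation gives $2D+3$ orbits, whereas $|G|=2$.

The covered edge $Y_{t-1}\to Z_{t-D}$ crosses recorded slices, so TS-BES cannot reverse it. The subroutine $\mathtt{Align}$ puts its endpoints in one slice, which removes one unit of delay.

### 6.2 Sharpness of the Bounds

Add the edges $Y_{t-\tau}\to Y_t$ to the previous graph, with $\tau\ge1$, and list $Y$ first in each recorded slice. The path
$$Y_{t-D-\tau}\to Y_{t-D}\leftarrow Z_{t-D}\to\cdots\to Z_t\to Y_t$$
is open given the other predecessors of $Y_t$. So $G^\pi$ has an edge of lag $\tau+D$.

For the number of swaps, let each of $\lfloor m/2\rfloor$ series be a contemporaneous parent of each remaining series. Delay the parent series by $D$ and list them last in each slice. Any permutation consistent with $G$ must invert $D+1$ orbits of vertex pairs for each pair of a parent series and a child series. A swap inverts one such orbit. So at least $(D+1)\lfloor m^2/4\rfloor$ swaps are needed, which is at least half the bound in Theorem 5(b).

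### 6.3 Meek's Conjecture Fails for General Shift-Invariant DAGs

Let $G$ consist of $Z_{t-1}\to Z_t$, $Y_{t-1}\to Y_t$ and $Z_t\to Y_t$. List the vertices as $\dots,Z_t,Y_t,Z_{t+1},Y_{t+1},\dots$, and let $H$ give each vertex the *next* two vertices as parents. Then $H$ is a shift-invariant DAG without v-structures, and its skeleton is the moral graph of $G$.

If two sets are d-connected in $G$ given $S$, they are joined in this skeleton by a path avoiding $S$. A shortest such path is chordless, so it has no collider in $H$ and is open there. Hence every d-separation of $H$ holds in $G$.

However, $H$ has no covered edge, because all its in-degrees are equal. The only orbit that can be deleted without losing an adjacency of $G$ is that of $Z_{t+1}\to Y_t$. The resulting graph has the skeleton of $G$, differs from $G$, and again has no covered edge. So $G$ cannot be reached, and Corollary 6 needs the forward hypothesis.

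### 6.4 When Unknown Delays Lose No Information

Suppose every series has a parent at the maximum true lag $\tau$, as in any first-order process with self-links. A covered edge $u\to v$ of positive true lag would give $v$ a parent at a lag above $\tau$. So all covered edges are contemporaneous, and reversing them preserves the hypothesis. By Corollary 6, $[G]$ is then exactly the class that one would identify if $\delta$ were known.

## 7 Conclusion and Outlook

Minimality of permutation-induced time series graphs requires neither a known time order across series nor a known maximum lag. Under prefix faithfulness, every periodic permutation has a short monotone path to the true graph. Each equivalence class fits into a single alignment, so backward search extends to unknown delays by shifting the series between steps.

We have assumed constant integer delays and no latent confounders. We do not show that Assumption 3 holds for generic linear coefficients, which are tied across time. Theorem 9 is asymptotic with $m$ fixed, and the finite-sample behaviour of Algorithm 1 remains to be studied.

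## Appendix A. Proofs

We use three classical facts about finite DAGs. Recall that the moral graph of a DAG joins two vertices if they are adjacent or have a common child.

- **(F1)** Suppose that in a graphoid each vertex is independent, given its parents, of its other predecessors in a topological order. Then every d-separation holds in the graphoid (Verma and Pearl, 1990a, Theorem 2).
- **(F2)** Sets $A$ and $B$ are d-separated by $S$ if and only if $S$ separates them in the moral graph of the subgraph induced by the ancestors of $A\cup B\cup S$ (Lauritzen et al., 1990).
- **(F3)** d-separation is a graphoid and contains the local Markov statements (Pearl, 1988). DAGs with the same skeleton and v-structures have the same d-separations (Verma and Pearl, 1990b).

A d-connection has a finite witness, and so does a connection in the moral graph in (F2). Each therefore holds in a DAG on $V$ exactly when it holds in all sufficiently large finite induced subgraphs, with the conditioning set restricted to them. Hence (F2) and (F3) extend to DAGs on $V$, and (F2) allows infinite $S$.

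### A.1 The Induced Graph

The first lemma is the standard description of Markov boundaries (Pearl, 1988).

**Lemma A.1.** Let $F$ be finite and $v\notin F$.

1. For $B\subseteq F$, we have $v\perp F\setminus B\mid B$ if and only if $M(v,F)\subseteq B$.
2. If $M(v,F)\subseteq F'\subseteq F$, then $M(v,F')=M(v,F)$.

*Proof.* (1) If $v\perp F\setminus B\mid B$, weak union gives $v\perp x\mid F\setminus x$ for each $x\in F\setminus B$. Conversely, intersection and induction on $|N|$ give $v\perp N\mid F\setminus N$ for every $N\subseteq F\setminus M(v,F)$.

(2) Write $M=M(v,F)$ and $M'=M(v,F')$. Decomposition gives $v\perp F'\setminus M\mid M$, so $M'\subseteq M$. By (1), we have $v\perp F\setminus F'\mid F'$ and $v\perp F'\setminus M'\mid M'$. Contraction gives $v\perp F\setminus M'\mid M'$, so $M\subseteq M'$. ∎

Let $H$ be a forward graph consistent with a periodic permutation $\sigma$. Let $W$ be a finite $\sigma$-interval, and let $Q$ be a finite set of vertices before $W$ that contains $\mathrm{Pa}_H(W)\setminus W$. Define the finite DAG $H_{Q,W}$ on $Q\cup W$ by making $Q$ complete in the order $\sigma$ and giving each vertex of $W$ its parents in $H$.

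**Lemma A.2.** $H$ is Markov if and only if $v\perp N\mid\mathrm{Pa}_H(v)$ for all $v$ and all finite sets $N$ of $\sigma$-predecessors of $v$ that are not its parents. In that case, every d-separation in every $H_{Q,W}$ holds for $\perp$.

*Proof.* The condition is necessary because predecessors are not descendants. If it holds, (F1) applies to $H_{Q,W}$, which proves the last claim.

Now let $N$ be any finite set containing no parent or descendant of $v$. Choose $W$ to contain $v$, its parents and $N$. Every descendant of $v$ in $H_{Q,W}$ is a descendant in $H$. So $\mathrm{Pa}_H(v)$ d-separates $v$ from $N$ in $H_{Q,W}$, and the required independence follows. ∎

**Proof of Theorem 5(a).** Adding a constant to all entries of $\delta$ changes no lag, so we may assume
$$s_\delta\le s_d\le s_\delta+D. \tag{1}$$
Fix a $\delta$-admissible permutation $\sigma$ consistent with $G$. The notation $\mathrm{Pre}$ always refers to $\pi$.

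Call a finite $\sigma$-interval $W$ a *frame* for $v$ if every vertex $\sigma$-before $W$ lies in $\mathrm{Pre}(v)$ and no vertex $\sigma$-after $W$ lies in $\mathrm{Pre}(v)\cup v$. A frame contains $v$, and every larger finite $\sigma$-interval is also a frame. By (1), one frame is
$$W_0=\{w: s_d(v)-D\le s_\delta(w)\le s_d(v)\}.$$

For a frame $W$, put
$$Q=\mathrm{Pa}_G(W)\setminus W,\qquad B=Q\cup(W\cap\mathrm{Pre}(v)).$$
Then $B\subseteq\mathrm{Pre}(v)$. Let $F$ be finite with $B\subseteq F\subseteq\mathrm{Pre}(v)$, and let $N=F\setminus B$. All vertices of $N$ lie $\sigma$-before $W$.

In $G_{Q\cup N,W}$, no vertex of $N$ has a child in $W$, and all children of vertices of $W$ lie in $W$. So its moral graph has no edge between $N$ and $W$. By (F2) and Lemma A.2, $W\perp N\mid Q$. Decomposition and weak union give $v\perp F\setminus B\mid B$.

By Lemma A.1, $M(v,F)=M(v,B)$ for all such $F$. Consequently
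$$\mathrm{Pa}_\pi(v)=M(v,B). \tag{2}$$
If $F'$ is finite and $\mathrm{Pa}_\pi(v)\subseteq F'\subseteq\mathrm{Pre}(v)$, then Lemma A.1(2) with $F=F'\cup B$ gives $M(v,F')=\mathrm{Pa}_\pi(v)$.

For the frame $W_0$, every $x\in B$ satisfies $s_d(x)\ge s_\delta(x)\ge s_d(v)-D-\tau$. This proves the lag bound. The graph $G^\pi$ is shift-invariant by Assumption 1, so it is a forward graph. It is Markov by Lemmas A.1(1) and A.2.

Finally, let $H$ be a Markov forward graph consistent with $\pi$, and put $F=\mathrm{Pa}_H(v)\cup\mathrm{Pa}_\pi(v)$. Then $v\perp F\setminus\mathrm{Pa}_H(v)\mid\mathrm{Pa}_H(v)$. Hence $\mathrm{Pa}_\pi(v)=M(v,F)\subseteq\mathrm{Pa}_H(v)$. ∎

**Lemma A.3.** Let Assumptions 1–3 hold and let $x\prec v$. Let $\mathcal M_v$ be the moral graph of the subgraph of $G$ induced by the ancestors of $\mathrm{Pre}(v)\cup v$. Then $x\in\mathrm{Pa}_\pi(v)$ if and only if $\mathcal M_v$ has a path from $x$ to $v$ that meets $\mathrm{Pre}(v)$ only in $x$.

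*Proof.* If such a path exists, (F2) and Assumption 3 give $x\in\mathrm{Pa}_\pi(v)$.

Conversely, let $x\in\mathrm{Pa}_\pi(v)$. Choose a frame $W$ containing $x$, and define $Q$ and $B$ as above. By (2), $x\not\perp v\mid B\setminus x$. By Lemma A.2 and (F2), some path joins $x$ to $v$ and avoids $B\setminus x$ in the moral graph of the ancestors of $B\cup v$ in $G_{Q,W}$. This path lies in $W$ and meets $\mathrm{Pre}(v)$ only in $x$.

Every directed path of $G_{Q,W}$ that starts in $W$ is a directed path of $G$. So the vertices of our path, and the common children that account for its moral edges, are ancestors of $\mathrm{Pre}(v)\cup v$ in $G$. It is therefore a path of $\mathcal M_v$. ∎

### A.2 Descent to the True Graph

The rearrangement in the next proof is a periodic version of the usual one for covered edges (Chickering, 1995; Lam et al., 2022).

**Lemma A.4.** Let $H'$ arise from a forward graph $H$ by a covered reversal. Then $H'\in[H]$, and the reversed edges are covered in $H'$. If $H$ is Markov, so is $H'$.

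*Proof.* Let $u\to v$ be the covered edge and $P=\mathrm{Pa}_H(u)$. The vertices $u,v$ have different in-degrees, so they belong to different series. Hence $\mathrm{Pa}_{H'}(v)=P$ and $\mathrm{Pa}_{H'}(u)=P\cup v$, and the parent sets in all other series are unchanged. So $v\to u$ is covered in $H'$. In both graphs, the v-structures at $u$ and at $v$ correspond to the non-adjacent pairs in $P$. The skeleton and v-structures are thus preserved.

Take a periodic permutation consistent with $H$, and move each $v+k$ to the position immediately after $u+k$. The result $\sigma$ is a periodic permutation. To see that it is consistent with $H$, put $g(v+k)=u+k$, and $g(w)=w$ for all other vertices. Any edge $p\to w$ outside the orbit of $u\to v$ has $p\in\mathrm{Pa}_H(g(w))$. So $g(p)\preceq p\prec g(w)$ in the old order, and $p$ precedes $w$ in $\sigma$. Swapping $u$ and $v$ in $\sigma$ gives a periodic permutation $\sigma'$ consistent with $H'$. Thus $H'\in[H]$.

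Suppose $H$ is Markov, and let $N$ be a finite set of $\sigma$-predecessors of $u$ disjoint from $P$. Then $u\perp N\mid P$ and $v\perp N\mid P\cup u$. Contraction gives $\{u,v\}\perp N\mid P$. Hence $v\perp N\mid P$ and $u\perp N\mid P\cup v$. Vertices of the other series have the same parents and predecessors as before. Lemma A.2, applied with $\sigma'$, shows that $H'$ is Markov. ∎

Call a vertex *late* for $\pi$ if one of its descendants in $G$ precedes it, and *timely* otherwise. By shift invariance, this depends only on its series.

**Lemma A.5.** Let Assumptions 1–3 hold, and suppose a timely vertex $u$ is immediately followed in $\pi$ by a late vertex $v$. Then either $u,v$ are non-adjacent in $G^\pi$, or $u\to v$ is covered in $G^\pi$. After swapping $u$ and $v$, every timely vertex remains timely.

*Proof.* Put $S=\mathrm{Pre}(u)$, and let $A$ be the set of ancestors of $S\cup u$ in $G$. Since $v$ is late, $v\in A$. Hence $\mathcal M_u$ and $\mathcal M_v$ are the same graph $\mathcal M$, namely the moral graph of $G[A]$.

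The vertex $u$ has no proper descendant in $A$. Such a descendant would be an ancestor of $u$, contradicting acyclicity, or of a vertex in $S$, making $u$ late. This has two consequences.

First, $v$ is not a descendant of $u$, so $u$ stays timely after the swap. Only shifts of $u$ gain a predecessor, which proves the last claim.

Second, the neighbours of $u$ in $\mathcal M$ are exactly its parents in $G$, and these are pairwise adjacent in $\mathcal M$.

Suppose that $u\in\mathrm{Pa}_\pi(v)$. By Lemma A.3, there is a path $R$ in $\mathcal M$ from a neighbour $p$ of $u$ to $v$ that avoids $S\cup u$. We allow $p=v$. Let $x\in S$.

- If $x\in\mathrm{Pa}_\pi(v)$, follow the path of Lemma A.3 from $x$ to $v$, then $R$ backwards, and then the edge from $p$ to $u$. This walk meets $S$ only in $x$. So $x\in\mathrm{Pa}_\pi(u)$.
- If $x\in\mathrm{Pa}_\pi(u)$, take the path of Lemma A.3 from $x$ to $u$, and let $q$ be the vertex before $u$. Then $q$ equals $p$ or is adjacent to $p$. We can therefore omit $u$ and continue along $R$ to $v$. This walk meets $S\cup u$ only in $x$. So $x\in\mathrm{Pa}_\pi(v)$.

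Thus $\mathrm{Pa}_\pi(v)=\mathrm{Pa}_\pi(u)\cup u$. ∎

**Proof of Theorem 5(b).** Write $\prec_0$ for the initial order. By (1), every descendant $z$ of a vertex $w$ satisfies
$$s_d(z)\ge s_\delta(z)\ge s_\delta(w)\ge s_d(w)-D. \tag{3}$$
So $w$ has a $\prec_0$-first descendant $\varphi(w)$. The vertex $\varphi(w)$ is timely, because its descendants are descendants of $w$. In particular, timely vertices exist.

*The swaps.* Suppose that the current permutation $\pi^k$ has a late vertex. Some shift of it comes after a timely vertex. Since intervals are finite, some timely $u$ is immediately followed by a late $v$. Swap them to obtain $\pi^{k+1}$. Timely vertices still exist by Lemma A.5.

If $u,v$ are non-adjacent in $G^{\pi^k}$, let $H=G^{\pi^k}$. Otherwise $u\to v$ is covered by Lemma A.5, and we let $H$ be the result of its reversal. In both cases $H$ is consistent with $\pi^{k+1}$, and it is Markov by part (a) and Lemma A.4. Part (a) gives $G^{\pi^{k+1}}\subseteq H$, as required.

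If $\pi^k$ has no late vertex, it is consistent with $G$. Then $G^{\pi^k}\subseteq G$ by part (a), and equality follows from Lemma A.3. It remains to bound the number of swaps.

*An invariant.* We claim that every order $\prec$ in the sequence satisfies
$$y\prec_0\varphi(w)\ \Longrightarrow\ y\prec w\qquad\text{for all }y,w. \tag{4}$$
This holds initially, since $\varphi(w)\preceq_0w$. Assume it holds before a swap of $u$ and $v$. As $v$ is late, it has a descendant $z\preceq u$, and $\varphi(v)\preceq_0\varphi(z)$. If $u\prec_0\varphi(v)$, then (4) would give $u\prec z$, a contradiction. Hence
$$\varphi(v)\preceq_0u. \tag{5}$$
The swap changes only the relative order of $u,v$ and of the shifts of this pair. By (5), it preserves (4).

*Counting.* Fix two series. A timely series never becomes late, so the same one is late in all swaps between them. No such swap is therefore ever undone, and each swapped pair satisfies $u\prec_0v$. With (3) and (5), this gives
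$$0\le s_d(v)-s_d(u)\le D .$$
For the two given series, this difference determines the pair $(u,v)$ up to a shift. So there are at most $D+1$ swaps between them, and at most $(D+1)\binom m2$ in total. ∎

**Proof of Corollary 6.** Let $\perp$ be d-separation in $G$. Assumptions 1 and 2 hold by (F3), and Assumption 3 holds because $\perp$ is faithful to $G$. The local Markov statements of $H$ are d-separations of $H$, so $H$ is Markov.

Choose $\pi$ consistent with $H$. By Theorem 5(a), orbit deletions take $H$ to $G^\pi$. Theorem 5(b) then leads to $G$, through forward graphs by Lemma A.4. If $H\in[G]$, the hypothesis holds by (F3), and no deletion occurs because $|H|=|G|$. ∎

Corollary 6 and Lemma A.4 have the following consequence, which we use below: *if a forward graph $H$ is Markov, then so is every member of $[H]$.*

### A.3 Alignment and Global Minimality

**Proof of Lemma 7.** Singletons are blocks, and so are the endpoint pairs of covered edges. In a block with root $r$, the common set of outside parents is $\mathrm{Pa}(r)$. Every other vertex of the block is a descendant of $r$ and has strictly larger in-degree.

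*Step 1: if two blocks meet, then one contains the root of the other, and their union is a block.* Let $C,C'$ have roots $r,r'$. Let $w$ be the first vertex of $C\cap C'$ in an order consistent with $H$.

Suppose $w$ is neither root. It has a parent $p\in C$, and $p\notin C'$ by the choice of $w$. So $p\in\mathrm{Pa}(r')$, which gives $r\preceq p\prec r'$. By symmetry $r'\prec r$, a contradiction. We may therefore assume $r'\in C$.

Then $\mathrm{Pa}(r')\setminus C=\mathrm{Pa}(r)$. In particular, $\mathrm{Pa}(r)$ is disjoint from $C'$. It follows that every vertex of $C\cup C'$ has exactly the parents $\mathrm{Pa}(r)$ outside $C\cup C'$. Only $r$ has no parent inside, so the union is a block.

*Step 2: a block contains at most one vertex of each series.* Otherwise $C$ meets the block $C+k$ for some $k\ne0$. By Step 1, one of these blocks contains both roots $r$ and $r+k$. This is impossible, because they have equal in-degrees.

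Blocks thus have at most $m$ vertices. By Step 1, the maximal ones form a partition of $V$, which is shift-invariant.

*Step 3: covered reversals preserve this partition.* Each reversed edge lies inside a maximal block. Reversing it leaves the outside parents unchanged and exchanges the numbers of inside parents of its two endpoints. So every maximal block remains a block. The inverse operation is also a covered reversal, so the two partitions agree. By Corollary 6, all members of $[H]$ have the same maximal blocks and the same edges between them.

*Step 4: the alignment.* Edges inside a maximal block have $d^*$-lag zero. Let $p\to w$ join different maximal blocks. In $H$, the root $r(p)$ is an ancestor of $p$, and $p$ is a parent of $r(w)$. Therefore
$$s_{d^*}(p)=s_d(r(p))\le s_d(p)\le s_d(r(w))=s_{d^*}(w).$$
So every member of $[H]$ is a ts-DAG in time $s_{d^*}$. Conversely, any such ts-DAG with the skeleton and v-structures of $H$ belongs to $[H]$ by definition. Each member is obtained by orienting the skeleton along one of the $m!$ permutations that are $d^*$-admissible. ∎

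**Proof of Theorem 5(c).**

(1)⇒(2). By part (b), $|G^{\pi'}|\ge|G|=|G^\pi|$ for every periodic $\pi'$.

(2)⇒(3). This is immediate.

(3)⇒(4). Let $H\in[G^\pi]$. It is Markov, and by Lemma 7 it is consistent with one of the permutations $\pi'$ in (3). So $G^{\pi'}\subseteq H$, while $|G^{\pi'}|\ge|G^\pi|=|H|$. Hence $H=G^{\pi'}$, which is subgraph minimal.

(4)⇒(1). Follow the sequence in part (b). If $G^{\pi^k}\in[G^\pi]$, then $G^{\pi^{k+1}}$ is a Markov shift-invariant subgraph of a member of $[G^\pi]$. By (4) it equals that member. Induction gives $G\in[G^\pi]$. ∎

### A.4 The Algorithm

**Proof of Theorem 8.** We show that $H$ is always a Markov forward graph with nonnegative $d$-lags. This holds after line 1 by Theorem 5(a). By Lemma 7, line 3 searches exactly $[H]$. All its members are Markov and have nonnegative lags in the new alignment.

Let $x\to v$ be removable in $H'$, and put $P=\mathrm{Pa}_{H'}(v)$. Let $N$ be a finite set of predecessors of $v$, in a periodic permutation consistent with $H'$, that is disjoint from $P$. We have $v\perp N\mid P$ and $v\perp x\mid P\setminus x$. Contraction gives $v\perp N\cup x\mid P\setminus x$. By shift invariance and Lemma A.2, deleting the orbit preserves the Markov property.

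Each round except the last deletes an orbit, so there are at most $E+1$ rounds. At termination, every $H'\in[H]$ is subgraph minimal. Otherwise, a proper Markov subgraph $H''$ would give
$$v\perp\mathrm{Pa}_{H'}(v)\setminus\mathrm{Pa}_{H''}(v)\mid\mathrm{Pa}_{H''}(v)$$
with a nonempty set difference for some $v$, and weak union would produce a removable edge of $H'$. In particular, $H=G^{\pi'}$ for any periodic $\pi'$ consistent with $H$. Theorem 5(c) now gives $[H]=[G]$.

By Lemma 7, each vertex has at most $2^{m-1}$ parent sets across $[H]$. Each parent set requires at most as many tests as the vertex has neighbours. The degrees in one slice sum to $2|H|\le2E$. So a round needs at most $2^mE$ tests, up to shifts. The bound on $E$ follows from the lag bound in Theorem 5(a). ∎

**Proof of Theorem 9.** Stability gives $X_v=\sum_y\psi_{vy}\eta_y$, where $y$ ranges over the ancestors of $v$. The coefficients are shift-invariant, and $\kappa=\max_v\sum_y|\psi_{vy}|$ is finite.

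The spectral density is continuous and positive definite. Hence there is $c\in(0,1]$ such that the covariance matrix of any finite set of vertices has its eigenvalues in $[c,1/c]$. The relation $\perp$ is conditional independence for the nondegenerate Gaussian process with these covariances, so Assumption 1 holds. Assumption 2 holds because $\eta_v$ is uncorrelated with all non-descendants of $v$.

*Covariance error.* Let $\gamma$ denote covariance, and let $c_4(y)$ be the fourth cumulant of $\eta_y$. Then
$$\begin{aligned}\mathrm{Cov}(X_uX_w,X_{u+k}X_{w+k})={}&\gamma(u,u+k)\gamma(w,w+k)+\gamma(u,w+k)\gamma(w,u+k)\\&+\sum_yc_4(y)\,\psi_{uy}\psi_{wy}\psi_{u+k,y}\psi_{w+k,y}.\end{aligned}$$
Shift invariance gives $\sum_k|\psi_{u+k,y}|\le\kappa$. So the sum over $k$ of the absolute values of these covariances is bounded uniformly in $u,w$.

Each entry of $\widehat\Sigma$ is therefore unbiased with variance $O(1/n)$, uniformly in $L$. Let $\varepsilon$ be the operator norm of $\widehat\Sigma-\mathbb E\widehat\Sigma$. Bounding it by the Frobenius norm gives
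$$n\varepsilon^2=O_P(L^2).$$
Our conditions imply $n\sim T$ and $\varepsilon\to0$ in probability.

*Uniform accuracy of the tests.* A partial correlation has the form $\rho=-\Omega_{xv}/\sqrt{\Omega_{xx}\Omega_{vv}}$, where $\Omega$ is the inverse of a principal covariance submatrix. If $\varepsilon\le c/2$, each sample inverse is within $2\varepsilon/c^2$ of its population value, and its diagonal entries lie in $[c/2,2/c]$. So $|\hat\rho-\rho|\le C\varepsilon$ for all statements in the window simultaneously, with $C$ depending only on $c$.

The largest test statistic among statements with $\rho=0$ is then $O_P(L^2)=o_P(\lambda)$. Fix $\rho_0>0$. With probability tending to one, all statistics with $|\rho|\ge\rho_0$ are at least $n\rho_0^2/4$, which eventually exceeds $\lambda$. Thus, with probability tending to one, all statements of both kinds are decided correctly.

*The tests that are used.* Fix a $0$-admissible $\pi$. For large $L$, the set $F$ in line 1 contains $\mathrm{Pa}_\pi(v)$. By Theorem 5(a), every non-parent in $F$ has $\rho=0$. The regression of $X_v$ on $X_F$ equals its regression on the parents. So each parent $x$ has a nonzero coefficient $\beta_x$ that does not depend on $L$, and
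$$|\rho|=|\beta_x|\sqrt{\Omega_{vv}/\Omega_{xx}}\ge c\,|\beta_x| .$$
Once line 1 is correct, every later test involves only a vertex and some of its neighbours in $G^\pi$. Up to shifts, these tests form a finite family that does not depend on $T$, and they all fit in the window for large $L$.

There are only $m!$ initial permutations. So a single $\rho_0>0$ bounds from below the absolute values of all nonzero partial correlations that can be tested in a correct run. With probability tending to one, every test is therefore correct, whichever initial permutation is used. Theorem 8 completes the proof. ∎

## Appendix B. Construction of the Maximal Blocks

For a vertex $r$, start with $C=\{r\}$. Repeatedly add any vertex $w\notin C$ such that
$$\mathrm{Pa}(r)\subsetneq\mathrm{Pa}(w)\subseteq\mathrm{Pa}(r)\cup C .$$
Each addition leaves a block with root $r$, so by Lemma 7 there are at most $m-1$ additions. By induction along a topological order, the final set contains every block with root $r$.

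Run this procedure for one vertex of each series, and discard any resulting set that is properly contained in a shift of another. The remaining sets and their shifts are the maximal blocks. Only children of vertices already in $C$ need to be examined, so $\mathtt{Align}$ takes a number of operations polynomial in $m$ and $|H|$.
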